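# A short proof of the Gumbel limit for the $L_\infty$-error of Grenander-type estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durot, Kulikov and Lopuhaä proved that the standardized supremum distance between a decreasing function and its Grenander-type estimator is asymptotically Gumbel. We give a short proof that starts from the tail of Chernoff's density and assumes no extremal limit theorem. The proof needs fewer hypotheses than the original one. In particular, the moment condition at the boundary is superfluous.

*Key words and phrases.* Least concave majorant, Chernoff's distribution, supremum distance, stopping time, Gumbel law.

## 1. Introduction

The estimator of a decreasing density proposed by Grenander [10] is the slope of the least concave majorant of the empirical distribution function. The same construction applies to monotone regression functions and failure rates. The limit law at a fixed point was found by Prakasa Rao [17]. Groeneboom [11, 12] recovered it through the inverse of the estimator, and analyzed the process $\zeta$ of locations of maxima of Brownian motion minus a parabola. His method led to central limit theorems for the $L_1$-error [13] and for $L_p$-errors in a general model [5].

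The supremum distance was settled by Durot, Kulikov and Lopuhaä [6, Theorem 2.2], whose proof is the only one we know of. It has three layers. The first is an extremal limit theorem for $\zeta$, adapted from Hooghiemstra and Lopuhaä [15]. The second is a chain of approximations that carries this theorem over to the inverse of the estimator. The third returns from the inverse to the estimator. That step requires a uniform rate of convergence, moment bounds, and a study of the location and spacing of the jump points.

The aim of this paper is to prove the theorem directly, including the extremal estimate. Two observations shorten the argument.

The first is that the slope of a concave majorant, although it looks into the future, has high values that are signalled by a stopping time. The strong Markov property at this time gives the extremal estimate from the one-dimensional marginal alone.

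The second is that perturbing a function by $h^2$ moves the graph of the slope of its concave majorant by $O(h)$, horizontally and vertically. A supremum hardly notices a horizontal shift. One deterministic inequality therefore absorbs the embedding error, the drift of the Brownian bridge, the time change and the Taylor remainder together. The inverse estimator, its jump points, the preliminary rate and the moment bounds are never needed.

Several ingredients are borrowed.

- The framework and the final division into large and small blocks are as in [6].
- The upper bound in Section 4 is a discrete form of Rice's count of level crossings; see [4] for processes with jumps.
- The lower bound divides an expected occupation time by the occupation time that follows a first visit. This is a classical device [1, 3].
- The two tails are separated by Harris's inequality [9, 14], whose Brownian form is in [2].
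- The contraction property of concave majorants goes back to Marshall [16], and their localization is used in [7, 8].

Apart from standard facts on Brownian motion and concave functions, we take only Harris's inequality and the expansion (1) below without proof. The expansion is what defines the constants in the theorem.

Section 2 states the result. Section 3 introduces the limiting slope process and states the extremal estimate, which is proved in Section 4. Section 5 derives the main theorem.

## 2. Assumptions and main result

Let $f:[0,1]\to\mathbb R$ and $F(t)=\int_0^tf(s)\,ds$. Let $F_n$ be a cadlag step estimator of $F$ with finitely many jumps, and let $\hat f_n$ be the left-hand slope of its least concave majorant. We assume the following.

**(A1)** The function $f$ is decreasing and differentiable, and $0<\inf|f'|\le\sup|f'|<\infty$.

**(A2)** There are constants $q>3$ and $C_q>0$, a differentiable function $L$ with $0<\inf L'\le \sup L'<\infty$, and versions of $F_n$ and of a Brownian motion or Brownian bridge $B_n$, such that
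$$
\mathbb P\big(n^{1-1/q}\|F_n-F-n^{-1/2}B_n\circ L\|_\infty>x\big)\le C_qx^{-q},\qquad 0<x\le n .
$$

**(H)** The functions $f'$ and $L'$ are Hölder continuous of some order $\sigma\in(0,1]$.

These conditions follow from (A1)–(A4) of [6]. There, $q\ge4$ and $L''$ is Hölder continuous, so that $L'$ is Lipschitz. Condition (A3) of [6], a moment bound on the increments of $F_n-F$ near $0$ and $1$, is not used here.

Let $W$ be a standard two-sided Brownian motion with $W(0)=0$. Let $V(c)$ be the greatest maximizer of $s\mapsto W(s)-(s-c)^2$, and put $\zeta(c)=V(c)-c$. The law of $\zeta(c)$ does not depend on $c$, because $W$ has stationary increments. By [12, Corollary 3.4], it has a density $\mu$ that satisfies
$$
\mu(t)\sim2\lambda|t|\exp\big(-\tfrac23|t|^3-\kappa|t|\big),\qquad |t|\to\infty, \tag{1}
$$
with positive constants $\lambda$ and $\kappa$. We write $x_n\gg y_n$ for $x_n/y_n\to\infty$.

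**Theorem 2.1.** *Assume* (A1), (A2) *and* (H). *Fix $0\le u<v\le1$, and let the real sequences $\alpha_n\to0$ and $\beta_n\to0$ satisfy*
$$
\min(u+\alpha_n,\;1-v+\beta_n)\gg n^{-1/3}(\log n)^{-2/3}. \tag{2}
$$
*Then, for every $x\in\mathbb R$,*
$$
\mathbb P\left(\log n\left\{\Big(\frac n{\log n}\Big)^{1/3}\sup_{t\in(u+\alpha_n,\,v-\beta_n]}\frac{|\hat f_n(t)-f(t)|}{|2f'(t)L'(t)|^{1/3}}-\mu_n\right\}\le x\right)\to\exp(-e^{-x}),
$$
*where*
$$
\mu_n=1-\frac{\kappa}{2^{1/3}(\log n)^{2/3}}+\frac{\frac13\log\log n+\log(\lambda C_{f,L})}{\log n},
\qquad
C_{f,L}=2\int_u^v\Big(\frac{f'(t)^2}{L'(t)}\Big)^{1/3}dt .
$$

## 3. The slope process

Let $\Phi$ be a bounded upper semicontinuous function on a compact interval, or a continuous function on $\mathbb R$ with $\Phi(s)/|s|\to-\infty$ as $|s|\to\infty$. Write $\hat\Phi$ for its least concave majorant. At interior points $t$, let $D\Phi(t)$ be the left-hand slope of $\hat\Phi$, and put
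$$
X_\Phi(t)=t+\tfrac12D\Phi(t).
$$
Call $s$ a *contact point* if $\Phi(s)=\hat\Phi(s)$. For any $p$, the maximizers of $\Phi(s)-ps$ are contact points, and their convex hull is the set of maximizers of $\hat\Phi(s)-ps$. This gives the usual switch relations [11]:
$$
\begin{aligned}
D\Phi(t)\ge p&\iff \Phi(s)-ps\text{ has a maximizer }s\ge t,\\
D\Phi(t)\le p&\ \Longrightarrow\ \Phi(s)-ps\text{ has a maximizer }s\le t.
\end{aligned}\tag{3}
$$
The following lemma handles all our approximations.

**Lemma 3.1.** (i) *Let $\Phi_0$ be the restriction of $\Phi$ to a compact interval whose interior contains two contact points $s<s'$ of $\Phi$. Then $D\Phi_0=D\Phi$ on $(s,s']$.*

(ii) *Let $\Phi$ and $\Psi$ have the same domain, and suppose $|\Phi-\Psi|\le h^2$ with $h>0$. If $t\pm h$ are interior points, then*
$$
|X_\Phi(t)|\le\max\big(|X_\Psi(t-h)|,\,|X_\Psi(t+h)|\big)+2h .
$$

*Proof.* (i) We have $\Phi_0\le\hat\Phi_0\le\hat\Phi$, with equality at $s$ and $s'$. Replace $\hat\Phi$ by $\hat\Phi_0$ on $[s,s']$. This can only lower the right-hand slope at $s$ and raise the left-hand slope at $s'$. The result is thus still a concave majorant of $\Phi$, and by minimality it equals $\hat\Phi$.

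(ii) The concave function $\hat\Psi+h^2$ majorizes $\Phi$, and $\hat\Phi+h^2$ majorizes $\Psi$. Hence $|\hat\Phi-\hat\Psi|\le h^2$, and by concavity
$$
D\Phi(t)\le\frac{\hat\Phi(t)-\hat\Phi(t-h)}h\le\frac{\hat\Psi(t)-\hat\Psi(t-h)}h+2h\le D\Psi(t-h)+2h.
$$
In the same way, $D\Phi(t)\ge D\Psi(t+h)-2h$. Therefore $X_\Psi(t+h)-2h\le X_\Phi(t)\le X_\Psi(t-h)+2h$. ∎

The *slope process* is $X=X_Y$, where $Y(s)=W(s)-s^2$ for $s\in\mathbb R$. It is left-continuous, and $X(t)-t$ is nonincreasing. It is stationary, because
$$
Y(t+s)-Y(t)=\{W(t+s)-W(t)\}-s^2-2ts.
$$
By (3),
$$
X(t)\ge y\iff V(t-y)\ge t, \tag{4}
$$
so $X(t)$ has density $\mu$.

**Theorem 3.1.** *If $y\to\infty$ and $T\to\infty$ with $\log T=o(y^3)$, then*
$$
\mathbb P\Big(\sup_{0<t\le T}|X(t)|\ge y\Big)\sim2T\mu(y).
$$

In view of (4), this is a form of the extremal estimate for $\zeta$ in [15, Theorem 1.1] and [6, Lemma 6.3]. The statement is thus not new, but its proof below uses neither result.

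## 4. Proof of Theorem 3.1

It follows from (1) that, as $y\to\infty$ and uniformly for bounded $s$,
$$
\mu(y+s/y^2)\sim e^{-2s}\mu(y),\qquad \mathbb P(|\zeta(0)|\ge y)=O\big(\mu(y)/y^2\big). \tag{5}
$$
The maximal inequality for the martingale $\exp(zW(r)-z^2r/2)$ gives
$$
\mathbb P\big(W(r)\ge zr\text{ for some }r\ge m\big)\le e^{-z^2m/2},\qquad z,m>0. \tag{6}
$$
The next lemma describes what happens after the stopping time used below.

**Lemma 4.1.** *Fix $\eta>0$. For $k\in\mathbb R$, let $Z_y(k)$ be the greatest maximizer of $W(r)-2r-(r-k)^2/y^3$ over $r\ge0$, and let $\pi_y(k)=\mathbb P(k\le Z_y(k)\le k+\eta)$. Under the conditions of Theorem 3.1,*
$$
\limsup\int_{-\infty}^{Ty^2}\pi_y(k)\,dk\le\eta .
$$

*Proof.* Let $Z$ be the almost surely unique maximizer of $W(r)-2r$ over $r\ge0$. At $r=Z_y(k)$, the value of $W(r)-2r$ is within $(Z-k)^2/y^3$ of the maximum. Since $W(r)-2r\to-\infty$, it follows that $Z_y(k)\to Z$ almost surely. Hence
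$$
\limsup\pi_y(k)\le\mathbb P(k\le Z\le k+\eta).
$$
By Fubini's theorem, the right-hand side has integral $\eta$ over $k\in\mathbb R$.

It remains to dominate $\pi_y$, which vanishes for $k<-\eta$. Let $k>0$ and $m=\min(k,y^3)$, and suppose that $r=Z_y(k)\ge k$. Comparing the criterion at $r$ and at $k-m$ gives
$$
W(r)-W(k-m)\ge2(r-k+m)-m^2/y^3\ge r-k+m,
$$
because $r-k+m\ge m\ge m^2/y^3$. By (6), $\pi_y(k)\le e^{-m/2}$. The range $k>y^3$ therefore contributes at most $Ty^2e^{-y^3/2}\to0$. On $0<k\le y^3$ we have $\pi_y(k)\le e^{-k/2}$, and the reverse Fatou lemma completes the proof. ∎

*Proof of Theorem 3.1.* Let $A^+=\{\sup_{(0,T]}X\ge y\}$ and $A^-=\{\inf_{(0,T]}X\le-y\}$. We first show that $\mathbb P(A^+)\sim T\mu(y)$.

*Upper bound.* Put $\varepsilon=y^{-3}$. Over a distance $\varepsilon$, the process $X$ increases by at most $\varepsilon$. So on $A^+$ there is an integer $j\in[0,T/\varepsilon]$ with $X(j\varepsilon)>y-2\varepsilon$. For the smallest such $j$, either $j=0$ or $X(j\varepsilon)\le y-\varepsilon$. By stationarity and (5),
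$$
\mathbb P(A^+)\le\mathbb P\big(X(0)>y-2\varepsilon\big)+\frac T\varepsilon\,\mathbb P\big(y-2\varepsilon<X(0)\le y-\varepsilon\big)=(1+o(1))\,T\mu(y).
$$

*Lower bound.* Define
$$
G(t)=\sup_{r\ge0}\{W(t-r)-W(t)+2yr-r^2\},\qquad \tau=\inf\{t\ge1:G(t)=0\}.
$$
The process $G$ is nonnegative, continuous, and adapted to $\mathcal F_t=\sigma(W(s):s\le t)$, $t\ge0$. So $\tau$ is a stopping time. We need two properties of $G$.

(a) *If $G(t)=0$, then $X(t)\ge y$.* Indeed, $G(t)=0$ says that $s=t$ maximizes $W(s)-(s-t+y)^2$ over $s\le t$. Hence $V(t-y)\ge t$, and (4) applies.

(b) *If $s=V(c)\ge c+y$, then $G(s)=0$.* Indeed, maximality of $s$ gives $W(s-r)-W(s)+2(s-c)r-r^2\le0$ for all $r\ge0$, and $s-c\ge y$.

By (a), $\{\tau\le T\}\subset A^+$. Fix $\eta\in(0,1)$ and consider the events
$$
A_t=\{t\le V(t-y)\le t+\eta/y^2\},\qquad 1\le t\le T-1.
$$
By (5),
$$
\mathbb P(A_t)=\mathbb P\big(y\le\zeta(0)\le y+\eta/y^2\big)\ge(1+o(1))\,\eta e^{-2\eta}\mu(y)/y^2. \tag{7}
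$$
On $A_t$, property (b) gives $\tau\le V(t-y)\le T$. Thus $V(t-y)$ can be found by maximizing over $[\tau,\infty)$ only.

On $\{\tau\le T\}$ and given $\mathcal F_\tau$, the process $W^*(r)=y\{W(\tau+r/y^2)-W(\tau)\}$, $r\ge0$, is a standard Brownian motion. Substituting $s=\tau+r/y^2$ and $t=\tau+k/y^2$, we get
$$
y\{W(s)-(s-t+y)^2\}=W^*(r)-2r-(r-k)^2/y^3+(\text{a term free of }r).
$$
So $A_t$ implies $\tau\le T$ and $k\le Z_y(k)\le k+\eta$, where $Z_y$ is computed from $W^*$. Conditioning on $\mathcal F_\tau$ and integrating over $t$ yields
$$
\int_1^{T-1}\mathbb P(A_t)\,dt
\le\mathbb E\Big[\mathbf 1_{\{\tau\le T\}}\int_1^{T-1}\pi_y\big(y^2(t-\tau)\big)\,dt\Big]
\le\frac{\mathbb P(\tau\le T)}{y^2}\int_{-\infty}^{Ty^2}\pi_y(k)\,dk .
$$
By (7) and Lemma 4.1, $\liminf\mathbb P(A^+)/(T\mu(y))\ge e^{-2\eta}$. Now let $\eta\downarrow0$.

*The two tails.* Replacing $W(s)$ by $W(-s)$ turns $X(t)$ into $-X((-t)+)$. By left-continuity, the events $A^\pm$ are unchanged if $(0,T]$ is replaced by $(0,T)$. On an open interval, $X$ and its right limits have the same infimum. With stationarity, this gives $\mathbb P(A^-)=\mathbb P(A^+)$. Since $T\mu(y)\to0$, it suffices to prove
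$$
\mathbb P(A^+\cap A^-)\le\mathbb P(A^+)\,\mathbb P(A^-). \tag{8}
$$
Harris's inequality [9, 14] states that $\mathbb E\phi\psi\le\mathbb E\phi\,\mathbb E\psi$ for bounded functions of finitely many independent real random variables, when $\phi$ is nondecreasing and $\psi$ is nonincreasing in each variable.

Adding a bounded continuous nondecreasing function to $W$ cannot decrease any $V(c)$. By (4), it cannot decrease any $X(t)$. Let $\mathcal G_j$ be generated by the increments of $W$ over the dyadic intervals of length $2^{-j}$ in $[-j,j]$. Then $W$ is the sum of its polygonal interpolation, taken constant outside $[-j,j]$, and a process independent of $\mathcal G_j$. Raising one increment adds a nondecreasing function to the polygon. Hence $\mathbb P(A^+\mid\mathcal G_j)$ is nondecreasing in the increments and $\mathbb P(A^-\mid\mathcal G_j)$ is nonincreasing. Apply Harris's inequality to these two functions and let $j\to\infty$. Bounded martingale convergence gives (8). ∎

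## 5. Proof of Theorem 2.1

Fix $x$. Throughout this section $n$ is large, and $c,C$ are positive constants that may change between occurrences. They depend neither on $n$ nor on the interval $J$ under consideration.

We replace $F_n(t)$ by $\max(F_n(t),F_n(t-))$ for $t>0$. This makes $F_n$ upper semicontinuous, and it affects neither (A2) nor $\hat f_n$ on $(0,1)$. Define
$$
w(t)=\Big(\frac{4|f'(t)|L'(t)}n\Big)^{1/3},\qquad\theta(t)=\frac{w(t)}{|f'(t)|},\qquad y_n=\Big(\frac{\log n}2\Big)^{1/3}\Big(\mu_n+\frac x{\log n}\Big).
$$
Both $w$ and $\theta$ are of exact order $n^{-1/3}$. For an interval $J$, let
$$
E(J)=\{|\hat f_n(t)-f(t)|>y_nw(t)\text{ for some }t\in J\},\qquad\Lambda(J)=2\mu(y_n)\int_J\frac{dt}{\theta(t)} .
$$
The event in Theorem 2.1 is the complement of $E(J_n)$, where $J_n=(u+\alpha_n,v-\beta_n]$.

Since $\mu_n-1=O((\log n)^{-2/3})$, expanding the cube gives
$$
\tfrac23y_n^3+\kappa y_n=\tfrac13\log n+\tfrac13\log\log n+\log(\lambda C_{f,L})+x+o(1).
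$$
By (1), $\mu(y_n)\sim(4/n)^{1/3}e^{-x}/C_{f,L}$. As $2\int_u^vdt/\theta(t)=(n/4)^{1/3}C_{f,L}$, we obtain
$$
\Lambda(J_n)\to e^{-x}\qquad\text{and}\qquad\Lambda(J)\le C|J|. \tag{9}
$$

Write $B_n(t)=W_n(t)-\xi_nt$, where $W_n$ is a Brownian motion and $\xi_n$ is either $0$ or $W_n(1)$. Enlarging the probability space, we take $W_n$ two-sided. Put
$$
\ell=n^{-1/3}\log n,\qquad\rho=n^{-1+1/q}\log n.
$$
Let $\Omega_n$ be the event on which $\|F_n-F-n^{-1/2}B_n\circ L\|_\infty\le\rho$, $|\xi_n|\le\log n$, and
$$
|W_n(t)-W_n(s)|\le\max(|t-s|,n^{-1})^{1/2}\log n\quad\text{for all }s,t\in[L(0)-1,L(1)+1]. \tag{10}
$$
By (A2) and Lévy's modulus of continuity, $\mathbb P(\Omega_n)\to1$. On $\Omega_n$, for all $s,t\in[0,1]$,
$$
\begin{gathered}
F_n(t)-F_n(s)=F(t)-F(s)+n^{-1/2}\{W_n(L(t))-W_n(L(s))\}+R(s,t),\\
|R(s,t)|\le2\rho+Cn^{-1/2}|t-s|\log n .
\end{gathered}\tag{11}
$$

Moreover, on $\Omega_n$ *every $t\in[0,1]$ is within $\ell/4$ of a contact point of $F_n$.* To see this, let $s$ maximize $F_n(s)-f(t)s$, and suppose $|s-t|\ge\ell/4$. Then (A1), (10) and (11) give
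$$
0\le F_n(s)-F_n(t)-f(t)(s-t)\le-c(s-t)^2+Cn^{-1/2}|s-t|^{1/2}\log n+2\rho .
$$
Dividing by $(s-t)^2$ yields $c\le C(\log n)^{-1/2}+C\rho/\ell^2$, which fails for large $n$.

We now compare $\hat f_n$ with the slope process on a single block.

**Lemma 5.1.** *Let $J=(a,b]\subset[2\ell,1-2\ell]$ with $\ell\le b-a\le\ell\log n$. There are events $E_*(J)$ and $E^*(J)$, determined by the increments of $W_n$ on $[L(a-2\ell),L(b+2\ell)]$, such that*
$$
E_*(J)\cap\Omega_n\subset E(J)\cap\Omega_n\subset E^*(J).
$$
*Both events have probability $(1+o(1))\Lambda(J)$, uniformly in $J$.*

*Proof.* Write $\theta=\theta(a)$, $T=(b-a)/\theta$ and $m=\ell/\theta$, so that $c\log n\le m\le T\le C(\log n)^2$. By the definition of $\theta$,
$$
N:=\frac2{|f'(a)|\theta^2}=\Big(\frac n{L'(a)\theta}\Big)^{1/2}\le Cn^{2/3}.
$$
Hence $W(s)=Nn^{-1/2}\{W_n(L(a)+L'(a)\theta s)-W_n(L(a))\}$ is a standard two-sided Brownian motion. On the compact interval $[-m,T+m]$, define
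$$
\Phi(s)=N\{F_n(a+\theta s)-F_n(a)-f(a)\theta s\},\qquad\Psi(s)=W(s)-s^2 .
$$
Fix $\gamma$ with $0<2\gamma<\min(\sigma/6,\,1/3-1/q)$, put $h=n^{-\gamma}$, and set
$$
E_*(J)=\Big\{\sup_{(1,T-1]}|X_\Psi|\ge y_n+3h\Big\},\qquad
E^*(J)=\Big\{\sup_{(-1,T+1]}|X_\Psi|\ge y_n-3h\Big\}.
$$

*Dependence on $W_n$.* The point $t=a+\theta s$ ranges over $[a-\ell,b+\ell]$, so $|t-a|\le\Delta:=2\ell\log n$. By (H),
$$
|L(t)-L(a)-L'(a)(t-a)|\le C\Delta^{1+\sigma}=o(\ell). \tag{12}
$$
Thus $\Psi$ involves only increments of $W_n$ on $[L(a-2\ell),L(b+2\ell)]$.

*Inclusions.* We work on $\Omega_n$. Expand $F$ to second order at $a$, and use (10), (11) and (12). This gives
$$
\sup|\Phi-\Psi|\le Cn^{2/3}\big\{\Delta^{2+\sigma}+n^{-1/2}\Delta^{(1+\sigma)/2}\log n+n^{-1/2}\Delta\log n+\rho\big\}\le h^2. \tag{13}
$$
Indeed, up to powers of $\log n$, the four terms contribute $n^{-\sigma/3}$, $n^{-\sigma/6}$, $n^{-1/6}$ and $n^{-1/3+1/q}$.

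The function $F_n$ has contact points in $(a-\ell,a)$ and in $(b,b+\ell)$. By Lemma 3.1(i), for $t=a+\theta s\in J$,
$$
X_\Phi(s)=\frac{\hat f_n(t)-f(a)-f'(a)(t-a)}{w(a)}=\frac{\hat f_n(t)-f(t)}{w(a)}+O(n^{1/3}\Delta^{1+\sigma}).
$$
Also $y_nw(t)/w(a)=y_n+O(y_n\Delta^\sigma)$. Both error terms are $o(h)$, so
$$
\sup_{(0,T]}|X_\Phi|\ge y_n+h\quad\Longrightarrow\quad E(J)\quad\Longrightarrow\quad\sup_{(0,T]}|X_\Phi|\ge y_n-h .
$$
The inclusions now follow from (13) and Lemma 3.1(ii), applied once as stated and once with $\Phi$ and $\Psi$ interchanged.

*Probabilities.* Let $X$ and $V$ be built from $W$ on the whole line. The points $V(-m/2)$ and $V(T+m/2)$ are contact points of $W(s)-s^2$. They lie in $(-m,-1)$ and $(T+1,T+m)$ respectively, except with probability at most
$$
2\,\mathbb P(|\zeta(0)|\ge m/4)\le e^{-c(\log n)^3}=o(\mu(y_n)).
$$
Outside this exceptional event, Lemma 3.1(i) gives $X_\Psi=X$ on $(-1,T+1]$. Since $hy_n^2\to0$, stationarity, Theorem 3.1 and (5) show that both events have probability
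$$
(1+o(1))\,2T\mu(y_n)=(1+o(1))\Lambda(J).
$$
This holds along every sequence of admissible intervals, hence uniformly. ∎

Near the ends of $J_n$ a crude bound is enough.

**Lemma 5.2.** *Let $J=(a,b]$ with $b-a\le n^{-1/3}$, and suppose that $d:=\min(a,\,1-b,\,n^{-1/3})\ge n^{-1/3}/\log n$. Then*
$$
\mathbb P(E(J)\cap\Omega_n)\le2\exp\big(-c\,d\,n^{1/3}(\log n)^{2/3}\big).
$$

*Proof.* Suppose that $\Omega_n$ occurs and that $\hat f_n(t)>f(t)+y_nw(t)$ for some $t\in J$. By (3), $F_n(s)-\hat f_n(t)s$ has a maximizer $r\ge t$. With $a'=a-d$, we have
$$
F_n(r)-F_n(a')\ge\hat f_n(t)(r-a'),
$$
whereas
$$
F(r)-F(a')\le f(a')(r-a')\le\big(f(t)+Cn^{-1/3}\big)(r-a').
$$
Since $r-a'\ge d$ and $\rho/d=o(n^{-1/3})$, it follows from (11) that
$$
W_n(L(r))-W_n(L(a'))\ge n^{1/2}\big(y_nw(t)-Cn^{-1/3}\big)(r-a')\ge z\,\{L(r)-L(a')\},
$$
where $z=cn^{1/6}(\log n)^{1/3}$. The point $a'$ is deterministic and $L(r)-L(a')\ge cd$. By (6), such an $r$ exists with probability at most $e^{-cz^2d}$.

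If instead $\hat f_n(t)<f(t)-y_nw(t)$, take a maximizer $r\le t$ and compare it with $b'=b+d$. The same computation gives $W_n(L(r))-W_n(L(b'))\ge z\{L(b')-L(r)\}$. Now apply (6) to $W_n$ run backwards from $L(b')$. ∎

*Proof of Theorem 2.1.* Start at distance $2\ell$ from the left end of $J_n$. Lay down alternately half-open *blocks* of length $\ell\log n$ and *gaps* of length $4\ell$, as long as they stay at distance at least $2\ell$ from the right end. Two end intervals remain, each of length between $2\ell$ and $C\ell\log n$.

Cut each end interval into $O((\log n)^2)$ pieces of length at most $n^{-1/3}$, the outermost having length exactly $n^{-1/3}$. For the two outermost pieces, $d\,n^{1/3}(\log n)^{2/3}\to\infty$ by (2). For all other pieces, $d=n^{-1/3}$. By Lemma 5.2,
$$
\sum_{\text{pieces }J}\mathbb P(E(J)\cap\Omega_n)\le o(1)+C(\log n)^2e^{-c(\log n)^{2/3}}\to0 .
$$
The gaps have total length $O(1/\log n)$. By Lemma 5.1 and (9), the corresponding sum over the gaps also tends to zero.

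Let $I_1,\dots,I_K$ be the blocks. Their $2\ell$-neighborhoods have disjoint interiors. So the events $E_*(I_i)$ are independent, and so are the events $E^*(I_i)$. As $\mathbb P(\Omega_n)\to1$, Lemma 5.1 gives
$$
\prod_{i=1}^K\big(1-\mathbb P(E^*(I_i))\big)-o(1)\le1-\mathbb P(E(J_n))\le\prod_{i=1}^K\big(1-\mathbb P(E_*(I_i))\big)+o(1).
$$
By (9), $\max_i\Lambda(I_i)\to0$ and $\sum_i\Lambda(I_i)\to e^{-x}$. Both products therefore converge to $\exp(-e^{-x})$. ∎
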